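# ADDITIVE REGRESSION FOR RIEMANNIAN PREDICTORS OBSERVED THROUGH THEIR DISTANCES

Claude

*Autonomous unpublished manuscript*

Additive regression is considered for a Hilbertian response and predictors on unknown compact Riemannian manifolds, when only the geodesic distances between the observed predictor values are recorded. The component maps have two bounded covariant derivatives and the errors are sub-Gaussian. The manifolds obey a uniform packing condition but no curvature bound, and the design distribution is unrestricted. If the largest predictor dimension is $q\ge4$, the minimax mean squared error at the design points is shown to be of exact order $n^{-2/(q+1)}$. This lies strictly between the Lipschitz rate $n^{-2/(q+2)}$ and the rate $n^{-4/(q+4)}$ available when the manifolds are known. The lower bound holds with exact distances, on tori whose metrics are uniformly comparable to a flat one, and for a regression function with all covariant derivatives bounded. Its design distribution is discrete.

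## 1. Introduction.

Non-Euclidean data are often handed to the statistician as a table of distances. We study how much is lost in this way for the additive model

$$\mathbf Y=\sum_{j=1}^d\mathbf f_j(X_j)+\boldsymbol\epsilon, \tag{1.1}$$

where $\mathbf Y$ takes values in a separable Hilbert space $\mathbb H$ and $X_j$ in a compact Riemannian manifold of dimension $q_j$. We put $q=\max_jq_j$.

Jeon, Park and Van Keilegom [11] extended smooth backfitting [13] to Hilbertian responses with predictors in semimetric spaces. For fixed manifolds and regular design densities, their Theorem 4.2 gives the squared error rate $n^{-2/(q+2)}$ for Lipschitz components. Their Theorem 4.3 gives $n^{-4/(q+4)}$ for twice differentiable components. The manifold estimator uses the volume measure and the volume density function, as in [14], so it requires the geometry to be known. Their semimetric framework suggests a question: how much of the gain from the second derivative survives if one knows only the distances between the observations?

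We answer this uniformly over designs and over manifolds satisfying a packing condition. For $q\ge4$, the minimax mean squared error at the design points is of order

$$n^{-2/(q+1)}.$$

This is the Lipschitz rate in dimension $q-1$. Thus a second derivative removes one dimension, whereas with known geometry it halves the dimension. Further derivatives bring no improvement.

Existing results concern either first-order smoothness or controlled geometry. Lipschitz regression on metric spaces is studied in [9, 12], among many others. Second-order methods use ambient coordinates of a smooth submanifold [1, 4] or normal coordinates of a known manifold [10]. Local linear regression based on multidimensional scaling was proposed in [2]. Manifolds of bounded geometry are reconstructed from intrinsic distances in [7]. We know of no earlier minimax result for second-order regression from distances without curvature bounds.

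Several ideas in our proofs have precedents. That a function with small Hessian behaves like a coordinate of a product space underlies the almost splitting theory of [3]. Our counting of models follows tree encoding [5]. Thin channels of short length in a torus go back to Hedlund [8]. Prescribing finitely many geometric quantities exactly, by approximating a graph and applying a topological argument, is in the spirit of [6].

Section 2 describes the problem and two cases in which nothing is lost. Section 3 constructs the estimator, Section 4 states the main results and Section 5 discusses their scope. The proofs are in the Supplementary Material at the end.

## 2. General framework.

We write $d_M$ for the geodesic distance on $M$ and $B(x,R)$ for a closed ball. A set is *$r$-separated* if distinct points of it are at distance at least $r$. Fix $A\ge1$ and $\sigma>0$.

**CONDITION (A).**

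(A1) *$X_j$ takes values in a smooth, compact, connected $q_j$-dimensional Riemannian manifold $M_j$ without boundary, of diameter at most $A$. For $0<r\le R$, an $r$-separated subset of a ball of radius $R$ has at most $A(R/r)^{q_j}$ points.*

(A2) *$\mathbf f_j:M_j\to\mathbb H$ is twice continuously differentiable, and its first and second covariant derivatives have operator norm at most one.*

(A3) *With $\mathbf X=(X_1,\dots,X_d)$, we have $\mathrm E(\boldsymbol\epsilon\mid\mathbf X)=\mathbf 0$ and $\mathrm E\{\exp(\|\boldsymbol\epsilon\|^2/\sigma^2)\mid\mathbf X\}\le2$.*

Every compact connected manifold satisfies (A1) for some $A$. A common $A$ serves for all metrics within a fixed factor of a given one. Nothing is assumed about the distribution of $\mathbf X$.

Let $(\mathbf X_i,\mathbf Y_i)$, $1\le i\le n$, be i.i.d. from (1.1), and write $\mathbf f(\mathbf x)=\sum_j\mathbf f_j(x_j)$. An estimator $\hat{\mathbf f}=(\hat{\mathbf f}^1,\dots,\hat{\mathbf f}^n)\in\mathbb H^n$ is *distance-based* if it is a function of the responses and the matrices $(d_{M_j}(X_{ij},X_{kj}))_{i,k\le n}$, $1\le j\le d$. Define

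$$\|\hat{\mathbf f}-\mathbf f\|_n^2=\frac1n\sum_{i=1}^n\|\hat{\mathbf f}^i-\mathbf f(\mathbf X_i)\|^2,\qquad \mathcal R_n=\inf_{\hat{\mathbf f}}\,\sup\,\mathrm E\|\hat{\mathbf f}-\mathbf f\|_n^2 .$$

The infimum is over distance-based estimators. The supremum is over all manifolds, component maps and distributions satisfying (A). Positive constants $c,C$ depend only on $d,q,A,\sigma$ unless stated otherwise.

For a subspace $V\subset\mathbb R^n$, let $V\otimes\mathbb H$ be the span of the vectors $(v_i\mathbf h)_{i\le n}$ with $v\in V$ and $\mathbf h\in\mathbb H$. We use a Hilbertian version of a standard least squares bound.

**PROPOSITION 2.1.** *Assume (A3) and let $K\ge1$. Let $\mathcal V$ be a list of at most $e^K$ subspaces of $\mathbb R^n$, determined by the predictors, each of dimension at most $K$. The least squares estimator over $\mathcal G=\bigcup_{V\in\mathcal V}V\otimes\mathbb H$ satisfies*

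$$\mathrm E\big(\|\hat{\mathbf f}-\mathbf f\|_n^2\mid\mathbf X_1,\dots,\mathbf X_n\big)\le2\min_{\mathbf g\in\mathcal G}\|\mathbf g-\mathbf f\|_n^2+CK/n .$$

The next proposition is a benchmark. It rests on local linear fitting and, in case (ii), on local multidimensional scaling as in [2]. Its rate is the classical one [15].

**PROPOSITION 2.2.** *Under (A), the risk $Cn^{-4/(q+4)}$ is attainable in each of the following cases.*

(i) *The manifolds and the positions of the predictors are known.*

(ii) *Only distances are known, but all sectional curvatures lie in $[-\kappa,\kappa]$ and all injectivity radii are at least $1/\kappa$. Here $C$ also depends on $\kappa$.*

## 3. Methodology for distance-based estimation.

We treat one predictor, on a manifold $M$ of dimension $q\ge4$, and omit the index $j$.

### 3.1. *Squared distances as local coordinates.*

Without a curvature bound, small balls need not be nearly Euclidean in any uniform sense. However, a function with bounded Hessian controls the geometry along its own gradient flow.

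**PROPOSITION 3.1.** *Let $u\in C^2(M)$ satisfy $|\nabla u|\le1$ and $|\nabla^2u|\le1$, and let $\Phi_s$ be the flow of $\nabla u$. Let $0<t\le1$ and $y\in M$, and suppose that $d_M(\Phi_tx,y)\le w$ for all $x\in B(z,R)$. Then $F=u+d_M^2(\cdot,y)/(2t)$ satisfies*

$$|F(x)-F(z)|\le CR\,(w/t+t),\qquad x\in B(z,R),$$

*where $C$ is an absolute constant.*

Hence a single observation $y$ lying nearly downstream of $z$ supplies a regressor for $u$ near $z$. We will show that the points lacking such an observation are, in a counting sense, of codimension one.

### 3.2. *The estimator.*

Let $P\subset M$ be the set of observed values. Fix an integer $J\ge3$ and put

$$\delta=2^{-J},\quad r_l=2^{-l},\quad\theta_l=\delta/r_l,\quad l_0=\lceil2J/3\rceil,\quad K_l=r_l^{1-q}\theta_l^{-2}=\delta^{1-q}\theta_l^{\,q-3}.$$

Choose $P_0\subset\dots\subset P_J$ such that $P_l$ is a maximal $r_l$-separated subset of $P$. The points of $P_l$ are the *nodes of level $l$*. The parent of such a node is a nearest point of $P_{l-1}$, and each point of $P$ is attached to a nearest node of level $J$. The *cell* $Q(z)$ consists of the points of $P$ descending from the node $z$. If $z$ has level $l$, then $Q(z)\subset B(z,2r_l)$. We count a node among its own ancestors.

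A *pruning* $\mathcal T$ is a set of nodes that contains all nodes of level at most $l_0$, the ancestors of each member, and all or none of the children of each member. We also require

$$\#\{z\in\mathcal T:\ z\text{ has level at most }l\}\le C_1K_l,\qquad l_0\le l\le J, \tag{3.1}$$

where $C_1=C_1(q,A)$ is sufficiently large. The cells of the leaves of $\mathcal T$ partition $P$.

A *labelling* of $\mathcal T$ is specified as follows. For each $l_0\le l\le J$ and $1\le k\le q$, each node $z'\in\mathcal T$ of level $l'\le l$ may receive one *$(l,k)$-label*. This label is a point of $P_{l'}\cap B(z',12r_{l'}/\theta_l)$.

A labelled pruning defines a linear space of functions on $P$, which we regard as a subspace of $\mathbb R^n$. Each leaf $z$, of level $l$ say, contributes the generators

$$1_{Q(z)}\qquad\text{and}\qquad 1_{Q(z)}\,d_M^2(\cdot,y_k),\quad1\le k\le q .$$

Here $y_k$ is the $(l,k)$-label of the nearest ancestor of $z$ that has one. The generator is omitted if there is no such ancestor. Let $\mathcal V_\delta$ be the list of all these spaces. It is computed from the distance matrix alone.

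For the additive model, we use $\mathcal V_\delta$ for each predictor with $q_j=q$. For a predictor with $q_j<q$, we use the single space of functions constant on the cells of level $J$. Our estimator is least squares over all resulting sums $V_1+\dots+V_d$, with $\delta\asymp n^{-1/(q+1)}$.

## 4. Theory for distance-based estimation.

### 4.1. *What distances reveal and what they conceal.*

Given the distances, order $\delta^{1-q}$ coefficients describe a component map to accuracy $\delta$.

**THEOREM 4.1.** *Let $q\ge4$ and let $M$ satisfy (A1). For every finite $P\subset M$,*

$$\log|\mathcal V_\delta|+\max_{V\in\mathcal V_\delta}\dim V\le C\delta^{1-q}.$$

*Every $\mathbf f:M\to\mathbb H$ satisfying (A2) is within $C\delta$, uniformly on $P$, of an element of $V\otimes\mathbb H$ for some $V\in\mathcal V_\delta$.*

The following example shows that this many coefficients can be completely invisible. For $N\ge3$, let $S=(\mathbb Z/N\mathbb Z)^{q-1}$, and let $L(a,b)$ be the nearest-neighbour graph distance on $S$.

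**THEOREM 4.2.** *For each $q\ge4$ there is a constant $\Lambda_0$ with the following property. For every $N\ge3$ and $\omega\in\{0,1\}^S$, there are a smooth function $w:\mathbb R^{q-1}/\mathbb Z^{q-1}\to[\Lambda_0^{-1},\Lambda_0]$ and points $z_a$, $a\in S$, such that on the torus*

$$M_\omega=(\mathbb R^{q-1}/\mathbb Z^{q-1})\times(\mathbb R/2\pi\mathbb Z),\qquad g_\omega=w(z)^2|dz|^2+dt^2,$$

*the points $x_a=(z_a,\omega_a/N)$ satisfy*

$$d_{M_\omega}(x_a,x_b)=\frac{L(a,b)+4}{N},\qquad a\ne b. \tag{4.1}$$

The right side of (4.1) does not involve $\omega$. On the other hand, $f(z,t)=\sin t$ takes the values $f(x_a)=\omega_a\sin(1/N)$. Since $g_\omega$ is a product metric, every covariant derivative of $f$ has norm at most one.

### 4.2. *Rates of convergence.*

**THEOREM 4.3.** *Let $q=\max_jq_j\ge4$. Under (A), the estimator of Section 3.2 has risk at most $Cn^{-2/(q+1)}$. If $A\ge A_0(q)$, then*

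$$c\,n^{-2/(q+1)}\le\mathcal R_n\le C\,n^{-2/(q+1)} .$$

*The lower bound already holds for a real response with Gaussian errors, a single nonzero component $\sin t$, and the tori of Theorem 4.2.*

Consequently, bounding any number of further covariant derivatives by one leaves the rate unchanged. For $q=4$, the Lipschitz, distance-based and known-geometry rates are $n^{-1/3}$, $n^{-2/5}$ and $n^{-1/2}$, respectively.

## 5. Conclusion and discussion.

For $q\ge4$, Theorem 4.3 determines how far the second-order rate of [11] can be carried over to estimators that see only distances. Proposition 2.2 shows that the loss disappears when the geometry is either known or bounded. There is no conflict with [11], whose theorems concern a fixed, known manifold.

Our lower bound uses a discrete design and does not cover densities bounded uniformly away from zero. We do not determine the rate for $q=2$ or $q=3$. Finally, our estimator involves an exhaustive search, and we make no claim of computational efficiency.

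## SUPPLEMENTARY MATERIAL

### S.1. *Proof of Proposition 2.1.*

Condition on the predictors. Write $|\cdot|$ for the unnormalized norm of $\mathbb H^n$ and $\boldsymbol\epsilon$ for the vector of errors. For an orthogonal projection $\Pi$ of rank $k$ in $\mathbb R^n$, put $\phi(\lambda)=\mathrm E\exp(\lambda|\Pi\boldsymbol\epsilon|^2)$. Let $2\lambda\sigma^2\le1$, so that $\phi(\lambda)<\infty$. By Jensen's inequality,

$$\mathrm E\exp\Big(2\lambda\sum_i\Pi_{ii}\|\boldsymbol\epsilon_i\|^2\Big)\le2^k .$$

For the off-diagonal part $U$ of $|\Pi\boldsymbol\epsilon|^2$ we use decoupling, as in [16, Section 6.1]. Let $I$ be a uniformly random subset of the indices, and let $\boldsymbol\epsilon_I$ retain only the coordinates in $I$. Then $U=4\mathrm E_I\langle\boldsymbol\epsilon_I,\Pi\boldsymbol\epsilon_{I^c}\rangle$. Condition (A3) gives $\mathrm Ee^{\langle\mathbf h,\boldsymbol\epsilon_i\rangle}\le e^{C\|\mathbf h\|^2}$. Using Jensen's inequality before and after this bound, we get

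$$\mathrm Ee^{2\lambda U}\le\mathrm E\exp(C\lambda^2|\Pi\boldsymbol\epsilon_{I^c}|^2)\le\phi(C\lambda^2).$$

Fix $\lambda>0$ so small that $C\lambda^2\le\lambda$. The Cauchy–Schwarz inequality gives $\phi(\lambda)^2\le2^k\phi(\lambda)$, so $\phi(\lambda)\le2^k$.

Let $\mathbf g\in V^*\otimes\mathbb H$ be a best approximation of $\mathbf f$ in $\mathcal G$, and put $\zeta=\max_{V\in\mathcal V}|\Pi_{V+V^*}\boldsymbol\epsilon|$. The least squares property gives

$$|\hat{\mathbf f}-\mathbf f|^2-|\mathbf g-\mathbf f|^2\le2\zeta\big(|\hat{\mathbf f}-\mathbf f|+|\mathbf g-\mathbf f|\big).$$

Hence $|\hat{\mathbf f}-\mathbf f|\le|\mathbf g-\mathbf f|+2\zeta$. Finally, $\mathrm E\zeta^2\le\lambda^{-1}\log(e^K2^{2K})\le CK$. ∎

### S.2. *Proof of Proposition 2.2.*

For predictor $j$, divide the observations into at most $Ch^{-q_j}$ cells of radius $h$, centred at observations. Consider a cell with centre $z$ and $m$ observations $x_i=\exp_zv_i$, where $|v_i|=d_{M_j}(z,x_i)$. Taylor's formula along geodesics gives

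$$\|\mathbf f_j(x_i)-\mathbf f_j(z)-d\mathbf f_j(z)v_i\|\le h^2/2 .$$

Let $W$ be the matrix with rows $v_i$. In case (i), use the constants and the columns of $W$ as regressors on the cell.

In case (ii), Rauch's comparison theorem gives $|d_{M_j}^2(x_i,x_k)-|v_i-v_k|^2|\le Ch^4$ for small $h$. So the observable matrix with entries

$$\tfrac12\{d_{M_j}^2(x_i,z)+d_{M_j}^2(x_k,z)-d_{M_j}^2(x_i,x_k)\}$$

is within $Cmh^4$ of $WW^\top$ in operator norm. Let $\Pi$ project onto its $q_j$ leading eigenvectors, with $\Pi=I$ if $m\le q_j$. By Weyl's inequality the remaining eigenvalues are at most $Cmh^4$. Thus $(I-\Pi)WW^\top(I-\Pi)$, which has rank at most $q_j$, has trace at most $Cmh^4$. Use the constants and the range of $\Pi$ as regressors.

In both cases Proposition 2.1 bounds the risk by $C(h^4+h^{-q}/n)$. Take $h\asymp n^{-1/(q+4)}$. ∎

### S.3. *Proof of Proposition 3.1.*

By Gronwall's inequality,

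$$\Phi_s\text{ is }e^{|s|}\text{-Lipschitz}. \tag{S.1}$$

Fix $x\in B(z,R)$. For a path $\eta:[0,t]\to M$ from $x$ to $y$, put $I(\eta)=\int_0^t|\eta'-\nabla u(\eta)|^2$. Expanding the square gives

$$\int_0^t|\eta'|^2=I(\eta)+2\{u(y)-u(x)\}-\int_0^t|\nabla u(\eta)|^2. \tag{S.2}$$

The path $s\mapsto\Phi_{-s}\eta(s)$ has velocity $d\Phi_{-s}(\eta'-\nabla u)$. Hence (S.1) yields

$$d_M(\eta(s),\Phi_sx)\le e^2\sqrt{tI(\eta)}. \tag{S.3}$$

Let $\gamma:[0,t]\to M$ be a minimizing geodesic from $x$ to $y$. Compare it with $\eta(s)=\Phi_s\beta(s)$, where $\beta:[0,t]\to M$ is a minimizing geodesic from $x$ to $\Phi_{-t}y$. The speed of $\beta$ is at most $ew/t$, so $I(\eta)\le e^4w^2/t$.

The path $\gamma$ minimizes the left side of (S.2), and $|\nabla u|^2$ is 2-Lipschitz. Therefore (S.3) gives

$$I(\gamma)-I(\eta)\le2e^2t^{3/2}\big(\sqrt{I(\gamma)}+\sqrt{I(\eta)}\big).$$

It follows that $\sqrt{I(\gamma)/t}\le e^2(w/t+2t)$.

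The field $Z=\gamma'-\nabla u(\gamma)$ has covariant derivative of norm at most $|\gamma'|\le1+w/t$. Its root mean square has just been bounded, so

$$|Z(0)|\le e^2(w/t+2t)+t+w\le C(w/t+t).$$

By the first variation formula, $F$ is touched from above at $x$ by a differentiable function with gradient $\nabla u(x)-\gamma'(0)=-Z(0)$. Restrict $F$ to a unit-speed minimizing geodesic issuing from $z$ within $B(z,R)$. The restriction is Lipschitz, and its derivative, wherever it exists, is at most $C(w/t+t)$ in absolute value. Integration completes the proof. ∎

### S.4. *Proof of Theorem 4.1.*

*Size of the list.* By (3.1), each space has dimension at most $(q+1)C_1K_J$, and $K_J=\delta^{1-q}$. A pruning is determined by visiting its nodes breadth first and recording which are leaves. So there are at most $2^{C_1K_J+1}$ prunings. By (A1), an $(l,k)$-label has at most $A(12/\theta_l)^q$ possible values. The logarithm of the number of labellings is therefore at most

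$$C\sum_{l=l_0}^JK_l\log(2/\theta_l)=C\delta^{1-q}\sum_{l=l_0}^J\theta_l^{\,q-3}\log(2/\theta_l)\le C\delta^{1-q}.$$

*Reduction to scalar functions.* Fix $l_0\le l<J$ and write $r=r_l$, $\theta=\theta_l=r_{J-l}$. Then $r\le\theta^2$.

For each node $\bar z$ of level $J-l$, choose an orthonormal basis of the range of $d\mathbf f(\bar z)$. Pad it with zeros to obtain $\mathbf e_1,\dots,\mathbf e_q$. Put $u_k=\langle\mathbf f,\mathbf e_k\rangle$, and let $\Phi^k$ be its gradient flow. We use these functions for all level-$l$ descendants $z$ of $\bar z$.

The derivative of $\mathbf f-\sum_ku_k\mathbf e_k$ vanishes at $\bar z$. By (A2), it has norm at most $4\theta$ on $B(z,2r)\subset B(\bar z,4\theta)$. Hence

$$\mathbf f-\textstyle\sum_ku_k\mathbf e_k\ \text{ is within }8\delta\text{ of a constant on }B(z,2r). \tag{S.4}$$

*Counting unresolved nodes.* Call $z$ *resolved* if for every $k$ there are $y\in P$ and $t$ such that

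$$r/\theta\le t\le\theta,\qquad d_M(\Phi^k_tz,y)\le\theta t. \tag{S.5}$$

Fix $\bar z$ and $k$. Let $E$ be the set of level-$l$ descendants of $\bar z$ for which (S.5) has no solution. We claim that the points

$$\Phi^k_{ir/\theta}\,z,\qquad z\in E,\quad i=0,1,\dots,\lfloor\theta^2/r\rfloor,$$

are pairwise at distance at least $r/e$.

Suppose that $d_M(\Phi^k_sz,\Phi^k_{s'}\tilde z)<r/e$ for two of them, with $s\ge s'$. By (S.1), $d_M(\Phi^k_{s-s'}z,\tilde z)<r$. If $s=s'$, this forces $z=\tilde z$. Otherwise $t=s-s'$ and $y=\tilde z$ solve (S.5), contrary to $z\in E$. This proves the claim.

All these points lie in $B(\bar z,3\theta)$, so (A1) gives $|E|\theta^2/r\le C(\theta/r)^q$. There are at most $C\theta^{-q}$ choices of $(\bar z,k)$. Thus level $l$ has at most $Cr^{1-q}\theta^{-2}=CK_l$ unresolved nodes.

*The pruning.* Start with all nodes of level at most $l_0$. For $l=l_0,\dots,J-1$ in turn, add the children of the unresolved level-$l$ nodes already present. Every leaf is then resolved or has level $J$.

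A node has at most $C$ children. Since $\theta_{l_0}^2\le4r_{l_0}$, the initial number of nodes is at most $Cr_{l_0}^{-q}\le CK_{l_0}$. Since $q\ge4$, the numbers $K_l$ grow geometrically. These facts give (3.1) for a suitable $C_1(q,A)$.

*The labels.* For each resolved leaf $z^*$ of level $l<J$ and each $k$, choose a solution $(y,t)$ of (S.5). Define $l'$ by $r_{l'}\le\theta t<2r_{l'}$. Then $J-l\le l'\le l$. Let $z'$ and $y'$ be the level-$l'$ ancestors of $z^*$ and $y$. We have

$$d_M(z',y')\le4r_{l'}+t+\theta t\le6t\le12r_{l'}/\theta .$$

Propose $y'$ as the $(l,k)$-label of $z'$. Among competing proposals keep any one.

We check that the retained label works for every level-$l$ descendant $z$ of $z'$. Such a $z$ has the same $\bar z$ as $z^*$, and hence the same $u_k$. For $x\in B(z,2r)$ we have $d_M(x,z^*)\le6r_{l'}$, and so

$$d_M(\Phi^k_tx,y')\le6er_{l'}+\theta t+2r_{l'}\le20\theta t .$$

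By Proposition 3.1, $u_k+d_M^2(\cdot,y')/(2t)$ is within $Cr(\theta+t)\le C\delta$ of a constant on $B(z,2r)$. Together with (S.4), this gives the required approximation on every resolved leaf. On a leaf of level $J$, a constant approximates $\mathbf f$ within $2\delta$. ∎

### S.5. *Proof of Theorem 4.2.*

Put $m=q-1\ge3$. We work on the flat torus $T=\mathbb R^m/N\mathbb Z^m$ and rescale at the end. Constants in this proof depend only on $m$. For $a\ne b$ put

$$\rho_{ab}=\sqrt{\{L(a,b)+4\}^2-(\omega_a-\omega_b)^2}.$$

We seek a conformal metric on $T$ that realizes these distances exactly. Since $L+3\le\rho\le L+4$,

$$\rho_{ab}+\rho_{bc}\ge\rho_{ac}+2\qquad\text{for distinct }a,b,c. \tag{S.6}$$

*Step 1: a periodic graph.* Take one copy of the grid graph $\mathbb Z^m$ for each $\xi\in\{0,\pm e_1,\dots,\pm e_m\}$. Add a *terminal* $z_a$ for each $a\in\mathbb Z^m$. Join $z_a$ by edges, called *ramps*, to the vertices $a$ and $a-\xi$ of copy $\xi$. For $\xi=0$ there is just one ramp.

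The resulting graph $G$ is connected and has finite quotient by $\mathbb Z^m$. Since $m\ge3$, general position gives a $\mathbb Z^m$-periodic embedding of $G$ in $\mathbb R^m$ with polygonal edges. We arrange that each ramp has at least two segments, and call the closed segment adjacent to its terminal a *collar*. By periodicity, any $x,x'\in G$ are joined in $G$ by a path of length at most $C|x-x'|$.

Choose a unit vector $\nu$ outside the span of every two segment directions. This is again possible because $m\ge3$. For a small constant $c_0>0$,

$$|x-x'+c_0(s-s')\nu|\ge c\,(|x-x'|+|s-s'|),\qquad x,x'\in G,\quad s,s'\in[0,1]. \tag{S.7}$$

For points on equal or adjacent segments this follows from the choice of $\nu$. For other points it follows because $|x-x'|$ is bounded below.

Let $\lambda:G\to[0,1]$ increase linearly from 0 to 1 along each collar, starting at the terminal, and equal 1 elsewhere. Define

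$$\Xi(x,v)=x+c_0v\lambda(x)\nu,\qquad(x,v)\in G\times[0,1].$$

We call $v$ the *height*. By (S.7), the images of $G$ at different heights meet only at terminals.

Now pass to the quotient $T$. From $z_a$ to copy $\xi$, keep only the ramp ending at $a-\omega_a\xi$, and call the resulting graph $G_\omega$. A deleted ramp can be replaced by the retained ramp and one grid edge. So the bound $C|x-x'|$ on path lengths also holds in $G_\omega$.

*Step 2: costs.* The finitely many numbers $1/\rho_{ab}$ are less than $1/4$. Choose a 1-Lipschitz function $\tau:[0,1]\to[0,1]$ that takes each of them on a nondegenerate interval.

A *route* in $G_\omega\times[0,1]$ is a finite concatenation of moves along the graph at constant height and changes of height. A change of height by $\Delta v$ is free over a collar and costs $6|\Delta v|$ elsewhere. The costs of moving at height $v$ are given below, with $\tau=\tau(v)$. Each is spread uniformly over its piece.

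| Piece | Copy $\xi=0$ | Copy $\xi\ne0$ |
|---|---|---|
| collar | $1$ | $1$ |
| rest of a ramp | $1$ | $\tfrac12(5\sqrt{1+\tau^2}-\tau)-1$ |
| grid edge | $1$ | $\sqrt{1+\tau^2}$ |

All entries lie in $[1,3]$ and are 3-Lipschitz in $v$.

We claim that every route from $z_a$ to $z_b$ costs at least $\rho_{ab}$. First consider a route from a collar of $z_a$ to a collar of $z_b$, $a\ne b$, that meets no collar in between. It uses a single copy $\xi$. It crosses the remaining parts of two ramps and at least $L(a,b)-|\omega_a-\omega_b|$ grid edges. If $\xi=0$, it crosses at least $L(a,b)$ grid edges and costs at least $L(a,b)+2\ge\rho_{ab}-2$.

If $\xi\ne0$, let $\tau_*$ be the least value of $\tau$ on the route and $H$ its total change of height. The two ramp parts together cost at most $6H$ less than they would at $\tau_*$. The changes of height cost $6H$. So the total is at least

$$\sqrt{1+\tau_*^2}\,\{L(a,b)+5-|\omega_a-\omega_b|\}-\tau_*-2 .$$

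If $\omega_a=\omega_b$, this is at least $L(a,b)+2=\rho_{ab}-2$. Otherwise it equals

$$\sqrt{1+\tau_*^2}\,\sqrt{\rho_{ab}^2+1}-\tau_*-2\ \ge\ \rho_{ab}-2, \tag{S.8}$$

by the Cauchy–Schwarz inequality, with equality at $\tau_*=1/\rho_{ab}$.

A general route from $z_a$ to $z_b$ contains a chain of such routes, together with an initial and a final collar. By (S.6), the numbers $\rho_{ab}-2$ satisfy the triangle inequality. The claim follows.

*Step 3: a separate arc for each pair.* For each pair $p=\{a,b\}$ there is a route at constant height of cost exactly $\rho_{ab}$.

- If $\omega_a=\omega_b$, take a shortest path through copy 0, at any height.
- If $\omega_a=0$ and $\omega_b=1$, choose $\xi$ with $L(a,b-\xi)=L(a,b)-1$. Take a shortest path through copy $\xi$, at a height where $\tau=1/\rho_{ab}$, so that equality holds in (S.8).

By the choice of $\tau$, all pairs can be given distinct heights. The images of these routes under $\Xi$ are simple polygonal arcs $\gamma_p$ that meet only at common endpoints. Let $\Gamma$ be their union. On each segment of $\Gamma$, let $w_0$ be its cost divided by its Euclidean length. Then $c\le w_0\le C$ and $\int_{\gamma_p}w_0=\rho_{ab}$.

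Let $\varphi_a(x,v)$ be the infimum of the costs of routes from $z_a$ to $(x,v)$. Then

$$|\varphi_a(x,v)-\varphi_a(x',v')|\le C\big(|x-x'|+|v\lambda(x)-v'\lambda(x')|\big).$$

Indeed, if $x$ or $x'$ lies on a collar, the height can be changed there for free. Otherwise $\lambda(x)=\lambda(x')=1$.

By (S.7), $\varphi_a$ defines a $\Lambda$-Lipschitz function on $\Xi(G_\omega\times[0,1])$, where $\Lambda$ depends only on $m$. Extend it to a $\Lambda$-Lipschitz function on $T$. Enlarge $\Lambda$ so that $\Lambda^{-1}\le w_0\le\Lambda$. The slope of $\varphi_a$ along each segment of $\Gamma$ is at most $w_0$, and $\varphi_a(z_b)-\varphi_a(z_a)=\rho_{ab}$.

Define $w_\infty=w_0$ on $\Gamma$, taking the least adjacent value at each vertex, and $w_\infty=2\Lambda$ off $\Gamma$. This function is lower semicontinuous. Let $\eta$ be a rectifiable path from $z_a$ to $z_b$, parametrized by Euclidean length. Almost everywhere, $|(\varphi_a\circ\eta)'|$ is at most $w_\infty(\eta)$ when $\eta$ is in $\Gamma$ and at most $\Lambda$ otherwise. Hence

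$$\int_\eta w_\infty\ge\rho_{ab}+\Lambda\cdot(\text{length of }\eta\text{ outside }\Gamma).$$

So the $w_\infty$-distance from $z_a$ to $z_b$ is $\rho_{ab}$, and every minimizing path stays in the closed set $\Gamma$. By (S.6), every minimizing path traverses $\gamma_p$.

*Step 4: smoothing with exact distances.* For a weight $w$, let $d_w$ be the infimum of $\int_\eta w$ over connecting paths. We use the following fact. Suppose that continuous weights $w^{(\ell)}\ge c>0$ increase to a bounded weight $w$. Then $d_{w^{(\ell)}}$ increases to $d_w$, and $d_w$ is attained.

To see this, take minimizing paths for $w^{(\ell)}$. Their lengths are bounded, so a subsequence converges uniformly to a path $\eta$. Lower semicontinuity of length gives $\int_\eta w^{(k)}\le\lim_\ell d_{w^{(\ell)}}$ for each fixed $k$. Monotone convergence then proves the fact.

Choose smooth weights $w^{(\ell)}\ge1/(2\Lambda)$ increasing to $w_\infty$. For each pair $p$, choose a smooth $\chi_p:T\to[0,1]$ that is positive at an interior point of $\gamma_p$ and vanishes on all other arcs. Take the supports disjoint. By Step 3 and attainment,

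$$d_{w_\infty+\chi_p}(z_a,z_b)>\rho_{ab}.$$

Fix $\ell$ so large that this inequality holds for every $p$ with $w^{(\ell)}$ in place of $w_\infty$. For $s=(s_p)$ in the unit cube, put

$$w_s=w^{(\ell)}+\sum_ps_p\chi_p,\qquad\Psi_p(s)=d_{w_s}(z_a,z_b)-\rho_{ab}.$$

The map $\Psi$ is continuous. If $s_p=0$, the arc $\gamma_p$ shows that $\Psi_p(s)\le0$. If $s_p=1$, then $\Psi_p(s)>0$. By the Poincaré–Miranda theorem, a continuous map with these signs on opposite faces of a cube has a zero.

At this zero, $w_s$ is smooth, takes values in $[1/(2\Lambda),2\Lambda+1]$ and realizes every $\rho_{ab}$ exactly. Rescale $T$ by $1/N$ and form the product with the circle. Then

$$d_{M_\omega}^2(x_a,x_b)=\frac{\rho_{ab}^2+(\omega_a-\omega_b)^2}{N^2}=\frac{\{L(a,b)+4\}^2}{N^2}.\qquad∎$$

### S.6. *Proof of Theorem 4.3.*

*Upper bound.* For $q_j<q$, the piecewise constant space has dimension at most $C\delta^{-q_j}\le C\delta^{1-q}$ and approximation error at most $2\delta$. For $q_j=q$, apply Theorem 4.1. Proposition 2.1 then bounds the risk by

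$$C(\delta^2+\delta^{1-q}/n)\le Cn^{-2/(q+1)}.$$

*Lower bound.* Suppose that $q_1=q$. Let the other predictors be constant points of flat tori, with zero components. Let the response lie in a fixed line of $\mathbb H$, with independent $N(0,\sigma^2/4)$ errors. These satisfy (A3).

Put $N=\lceil n^{1/(q+1)}\rceil+2$ and draw $\omega$ uniformly from $\{0,1\}^S$. Take $M_1=M_\omega$ and $f_1(z,t)=\sin t$, and let $X_1$ be uniform on $\{x_a:a\in S\}$. The metrics $g_\omega$ are uniformly comparable to a fixed flat metric, so (A1) holds for $A\ge A_0(q)$.

Reveal to the estimator the site $a_i\in S$ of each observation. The sites are independent of $\omega$, and by (4.1) they determine the distance matrix. Given the sites, only the responses at site $a$ carry information about $\omega_a$.

Fix $i$. The number of other observations at site $a_i$ has mean at most $n/N^{q-1}\le N^2$. With probability at least $1/2$, this site therefore carries at most $3N^2$ observations. On that event, $f_1(X_{i1})$ equals $0$ or $\sin(1/N)$ with equal prior probabilities. The two corresponding Gaussian laws of the responses have Kullback–Leibler divergence at most $6/\sigma^2$. The Bayes squared error for $f_1(X_{i1})$ is thus at least $cN^{-2}$. Averaging over $i$ gives $\mathcal R_n\ge cN^{-2}\ge c'n^{-2/(q+1)}$. ∎
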